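# Identifiability of Hidden Markov Random Fields With Symmetric Invertible Interactions and Arbitrary Class Distributions, With Application to a Color Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study whether the law of a noisy image determines the hidden Markov random field (HMRF) that produced it. The observations are independent given the labels, but the class distributions are arbitrary. We consider priors with bounded finite-range interactions that are mirror-symmetric and invertible between adjacent lattice layers, on any standard Borel label space. If two such models share one stationary law for the noisy image, we prove that they have the same set of stationary laws for the noise-free image. This holds in every dimension, with or without phase transitions. For Potts priors we obtain more. With nearest neighbors in dimension at least two and a nonzero interaction, or with 8-neighbors in the plane and a positive interaction, the number of classes, the interaction strength and the class distributions are identifiable unless all class distributions coincide. Thus, even classes with identical distributions can be counted, which is impossible for chains. For the 8-neighbor prior, given an upper bound on the interaction, we estimate all these quantities consistently from one image in almost linear time. In contrast, for general strictly positive nearest-neighbor priors in the plane, with pairwise distinct class distributions, it is undecidable whether the observed image is white noise.**

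***Index Terms*—Beta distributions, hidden Markov random field (HMRF), identifiability, number of classes, Potts model, reflection positivity, undecidability.**

## I. Introduction

Unsupervised segmentation with a hidden Markov random field (HMRF) [1], [2] requires learning the classes from the image itself. Destrempes, Mignotte and Angers [3] proposed a stochastic algorithm that selects the number of classes together with their distributions. Their color model combines an 8-neighbor Potts prior with Beta likelihoods. Such a procedure presupposes that the image determines the number of classes. For that model, this is not clear.

The usual justification is that finite mixtures are identifiable when the family of class distributions is linearly independent [4]. Beta distributions fail this test [5], since

$$\mathcal B(a,b)=\frac{a}{a+b}\,\mathcal B(a+1,b)+\frac{b}{a+b}\,\mathcal B(a,b+1). \tag{1}$$

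For instance, two classes $\mathcal B(2,1)$ and $\mathcal B(1,2)$ in equal proportions have the histogram of one uniform class. Moreover, the model of [3] permits two allowed classes to have the same parameters. Identifiability must therefore come from spatial dependence.

For hidden Markov chains, the question goes back to Blackwell and Koopmans [6]. The equivalence of two finite-state models is a problem of finite-dimensional linear algebra [7]. Generic identifiability was proved in [8]. An invertible transition matrix and linearly independent class distributions are sufficient [9]. The closest result to ours is due to Alexandrovich, Holzmann and Leister [10], who showed that, for finite chains with an invertible transition matrix, pairwise distinct class distributions suffice. General state spaces with additive noise are treated in [11], and chains with two identically distributed classes in [12].

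For fields, Comets and Gidas [13] proved the consistency of maximum likelihood estimators in the presence of phase transitions, with identifiability as a hypothesis. The arguments for finite chains do not supply that hypothesis. One large image reveals only an infinite-volume law. Its hidden rows have infinitely many states, they need not form a Markov chain, and one prior can have several Gibbs measures. Also, unrestricted HMRFs form a very rich class [14].

In this paper, we prove identifiability for symmetric invertible interactions with no condition on the class distributions (Theorem 1). We then settle the question for the Potts prior of [3], including repeated classes (Theorem 2), and derive a consistent estimator (Theorem 3). Finally, we show that no algorithmic criterion like that of [7] can exist for general fields (Theorem 4).

Several ideas come from earlier work. Self-adjoint transfer operators and reflected configurations are standard in the theory of reflection positivity [15]. Entropy was used to study Markov properties across infinite boundaries in [16]. Extrapolating covariances to distance zero is the usual treatment of the nugget effect in geostatistics [17]. A Potts field with merged labels is known as a fuzzy Potts model [18]. Theorem 4 adapts to positive probability models the encoding of tilings by tensor networks in [19]. The main new step is a variational argument which finds, for two competing models, a common observed law under which both behave reversibly.

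Section II presents the models and the main theorem. Section III treats the Potts color model, and Section IV the undecidability result. The longer proofs are in the appendices.

## II. Identifiability of HMRF Models

### A. Models and Assumptions

We write a site of $\mathbb Z^d$ as $s=(\xi,t)$, with $t\in\mathbb Z$. The sites with a given $t$ form the *layer* $L_t$, and $e=(0,1)$ is the unit step between layers. In this section and in Appendix I, *stationary* means invariant under $\Gamma=(2\mathbb Z)^d$. This includes invariance under all translations. A function is *local* if it depends on finitely many sites.

Fix a standard Borel observation space $\mathbb Y$. A *model* $M$ consists of the following $\Gamma$-invariant data:

- standard Borel probability spaces $(E_s,\lambda_s)$ of labels;
- bounded measurable potentials $U_A$, indexed by finite sets $A$ of uniformly bounded diameter;
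- probability kernels $F_s$ from $E_s$ to $\mathbb Y$.

The hidden field $X$ follows a stationary Gibbs measure for $(U_A)$ and $(\lambda_s)$. Given $X$, the observations $Y_s$ are independent, with distributions

$$C_s=F_s(X_s,\cdot).$$

We call $C=(C_s)$ the *noise-free image*. It records the class distribution at every site.

Let $\mathcal G(M)$ be the set of stationary Gibbs measures. Let $\mathcal N(M)$ and $\mathcal C(M)$ be the corresponding sets of laws of $Y$ and of $C$. We use two assumptions, both on the prior.

**(A1) Mirror symmetry.** Every set $A$ with $U_A\ne0$ lies in two consecutive layers. The potentials are invariant under $(\xi,t)\mapsto(\xi,-t)$.

**(A2) Invertibility.** For every $s$, the kernel $Q_s=\exp(-U_{\{s,s+e\}})$ defines an operator $L^2(\lambda_{s+e})\to L^2(\lambda_s)$ with dense range. Moreover, the sites have $\Gamma$-invariant integer *levels* with the following property. If $A\neq\{s,s+e\}$, $U_A\ne0$, and $A$ contains both $s+e$ and a site $s'$ in the layer of $s$, then $s'$ has a higher level than $s$.

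By $\Gamma$-invariance, (A1) gives symmetry about every layer.

The basic example is a translation-invariant prior in which adjacent layers interact only through one symmetric injective kernel $Q(x_s,x_{s+e})$. The interactions within a layer are arbitrary, and all levels can be equal. This covers invertible symmetric positive matrices. It also covers the kernels $e^{-\beta|x-x'|}$ and $e^{-\beta(x-x')^2}$ on $[0,1]$, with $\beta>0$, which are injective because their Fourier transforms are positive. Unequal levels will be needed for 8-neighbors.

### B. Main Theorem

*Theorem 1:* Let $M$ and $M'$ satisfy (A1) and (A2), with possibly different label spaces. If $\mathcal N(M)\cap\mathcal N(M')\ne\emptyset$, then

$$\mathcal C(M)=\mathcal C(M').$$

*Proof:* See Appendix I. ∎

In particular, if $M$ has a unique Gibbs measure, the law of $Y$ determines, within this class, the joint law of $(C,Y)$. It then determines the posterior distribution of the noise-free image.

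*Corollary 1:* Let two translation-invariant models satisfy (A1) and (A2). Suppose that each has finitely many classes, of positive reference mass and with pairwise distinct distributions. If they share a stationary observed law, then they have the same number of classes. After relabeling, they also have the same class distributions and the same local conditional probabilities.

*Proof:* In each model, $C$ is a relabeling of $X$, and every finite label pattern has positive probability. ∎

The proof of Theorem 1 rests on an extrapolation. Products of the variables $C_s(B)$ over *distinct* sites have observable expectations. The missing moments are those in which a site is repeated. If the transfer operator between layers is self-adjoint and injective, they can be recovered by moving the repeated factors apart. For example, when the Gibbs measure is unique, the proof gives

$$E\big[C_0(B)^2\big]=\lim_{m\to\infty}\sum_{j=1}^m(-1)^{j+1}\binom mj P(Y_0\in B,\ Y_{2je}\in B). \tag{2}$$

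A Gibbs measure need not inherit the symmetry of its potentials. We handle this by folding two consecutive layers back and forth, which produces new Gibbs measures. A measure that maximizes the observable mirror correlations cannot be improved by folding. This forces the reversibility that the extrapolation requires.

### C. Role of the Assumptions

Neither assumption can be removed from Theorem 1. Independent labels satisfy (A1), and produce the same observations as a one-class model.

The next example satisfies (A2) but not the symmetry in (A1). Let labels and observations lie on the circle, with its uniform probability measure. Choose an odd bijection $\sigma$ of $\mathbb Z\setminus\{0\}$ that sends every $k\not\equiv2\pmod4$ to a multiple of 4. Let the columns be independent stationary Markov chains with transition density

$$q(x,x')=1+\sum_{k\ne0}4^{-|k|}e^{i(\sigma(k)x-kx')}\in[1/3,\,5/3].$$

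The transition operator sends $e^{ikx}$ to $4^{-|k|}e^{i\sigma(k)x}$, so it is injective and has dense range. Let $Y_s$ have density $1+\cos(y-X_s)$.

Consider a nonempty product of factors $e^{\pm iX_t}$ at distinct sites of a column, and integrate it from the top. After each transition, the frequency is a nonzero multiple of 4. Adding $0$ or $\pm1$ leaves it nonzero and not congruent to 2. Hence, the expectation vanishes. So $Y$ is uniform white noise, although all class distributions are distinct.

## III. Application to the Potts Color Model

### A. Identifiability of the Number of Classes

A *hidden Potts model* is specified by $\theta=(K,\beta,F_1,\dots,F_K)$, where the $F_k$ are probability measures on $\mathbb Y$. Its prior has weights

$$\exp\Big\{-\beta\sum_{\langle s,s'\rangle}1\{x_s\ne x_{s'}\}\Big\},\qquad x_s\in\{1,\dots,K\}. \tag{3}$$

In [3], the sum is over 8-neighbors, $K$ is the number of allowed classes, and the $F_k$ are transformed products of Beta distributions.

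*Theorem 2:* Consider hidden Potts models in one of the following settings:

a) nearest neighbors in $\mathbb Z^d$, $d\ge2$, with $\beta\in\mathbb R$;

b) 8-neighbors in $\mathbb Z^2$, with $\beta\ge0$.

Suppose that $\the$ta $=\theta$ has $\beta\neq0$ and class distributions that are not all equal. If translation-invariant Gibbs measures for $\theta$ and $\theta'$ give the same observed law, then $K'=K$, $\beta'=\beta$, and $(F'_1,\dots,F'_K)$ is a permutation of $(F_1,\dots,F_K)$.

*Proof:* See Appendix II. ∎

Both hypotheses on $\theta$ are necessary, since otherwise the observations are independent and identically distributed. Nothing else is assumed. The observations may be binary, and several classes may have the same distribution.

The theorem fails for $d=1$. A two-class chain with $e^\beta-1=v$ has the same observed law as a four-class chain with $e^\beta-1=2v$ in which each distribution is used twice. Indeed, in both cases the noise-free image is a Markov chain that switches with probability $1/(2+v)$.

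### B. Estimation From One Image

Consider the finite model of [3], namely the 8-neighbor prior (3) on an $N\times N$ image with free boundary. Put $n=N^2$, and let the observations lie in $[0,1]^p$. Suppose that a bound $\beta_+$ on $\beta$ is known. No bound on $K$ is needed. For large $N$, set $b=\lceil\log\log N\rceil$ and proceed as follows.

1) **Quantization:** Divide $[0,1]^p$ into $b^p$ equal cells, and replace every observation by the center of its cell.

2) **Candidates:** List all $\theta'$ with $K'\le b$ and $\beta'\in[0,\beta_+]\cap b^{-1}\mathbb Z$, whose class distributions give every cell center a positive multiple of $b^{-p-1}$ as mass and have no other mass.

3) **Block likelihood:** Cut the image into $b\times b$ blocks, allowing smaller ones along two sides. Let $\ell_b(\theta')$ be the log-likelihood of the quantized image, with the labels summed out and the edges between blocks deleted.

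4) **Selection:** Return a candidate $\hat\theta$ that maximizes

$$\ell_b(\theta')-K'n/\sqrt b. \tag{4}$$

*Theorem 3:* Let the true parameter $\theta$ have $0<\beta\le\beta_+$ and class distributions that are not all equal. Let $\mathcal U$ be a neighborhood of the relabelings of $\theta$ in the space of $K$-class parameters, with the weak topology on distributions. Then, for all sufficiently large $N$,

$$P_\theta\big(\hat K=K\text{ and }\hat\theta\in\mathcal U\big)\ge1-\exp\big(-n/(3\sqrt b)\big).$$

For fixed $p$ and $\beta_+$, the estimator requires $n^{1+o(1)}$ arithmetic operations.

*Proof:* See Appendix III. ∎

The statement is asymptotic. The required image size depends on $\theta$ and $\mathcal U$, and we make no claim about practical running times. Note also that (4) sums over the labels, whereas the estimator of [3] maximizes over them.

## IV. Undecidability for General Priors

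*Theorem 4:* Consider translation-invariant nearest-neighbor HMRFs on $\mathbb Z^2$ with finitely many classes, strictly positive rational edge weights, and pairwise distinct rational class distributions on $\{-1,1\}$. No algorithm decides whether the observed field is white noise, that is, independent and identically distributed. This remains true for priors whose Gibbs measure is unique and 1-dependent.

Consequently, the least number of classes that represents an observed field is not computable. Also, no computable function of the number of classes bounds the size of the window needed to see a departure from white noise.

*Proof:* We use Kari's finite tiling problem [20]. The input is a finite set of square tiles with side colors in $\{0,\dots,c\}$, $c\ge1$, which includes the *blank* tile with four sides of color 0. Adjacent sides must match. It is undecidable whether some tiling of the plane has a finite, nonzero number of nonblank tiles.

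Let $\Omega=\{-1,1\}^{c+2}$. On $\Omega$, define $\chi_0=1$, $\chi_i=\omega_i$ for $1\le i\le c$, and

$$\zeta=\omega_{c+1}\Big(2^{c+1}+\sum_{i=1}^c2^i\omega_i+\omega_{c+2}\Big),\qquad
\zeta'=\omega_{c+2}\Big(2^{c+1}+\sum_{i=1}^c2^i\omega_i+\omega_1\omega_{c+1}\Big).$$

These $c+3$ functions involve disjoint sets of characters, so they are pairwise orthogonal. Both $\zeta$ and $\zeta'$ are injective. Indeed, the bracket is positive, so the sign gives the first factor, and the value of the bracket gives its signed binary digits.

A label is a quadruple $x=(\omega^E,\omega^W,\omega^N,\omega^S)\in\Omega^4$, with one entry for each side of the pixel. An edge has weight $1+|\Omega|\,1\{\omega=\omega'\}$, where $\omega,\omega'$ are the two entries facing each other.

There is a unique Gibbs measure, under which the pairs on different edges are independent. Each pair is an equal mixture of two independent uniform entries and two identical uniform entries. Thus, if $\chi,\chi'$ are among our $c+3$ functions, $E[\chi(\omega)\chi'(\omega')]$ is positive when $\chi=\chi'$ and zero otherwise.

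Summing over the nonblank tiles $\tau$, put

$$f(x)=\sum_\tau\ \prod_{D\in\{E,W,N,S\}}\chi_{\tau_D}(\omega^D)+R\zeta(\omega^E)+R^2\zeta'(\omega^W)+R^3\zeta(\omega^N)+R^4\zeta'(\omega^S).$$

For a sufficiently large integer $R$, which can be found by search, $f$ is injective. Choose a rational $\varepsilon>0$ with $\varepsilon|f|<1$, and define the class distributions by $E[Y_s\mid X_s]=\varepsilon f(X_s)$.

For a finite nonempty set $A$, expand

$$E\prod_{s\in A}Y_s=\varepsilon^{|A|}E\prod_{s\in A}f(X_s).$$

A factor $\zeta$ never faces another $\zeta$, and the same is true of $\zeta'$. So every term containing one of them vanishes. A remaining term assigns nonblank tiles to $A$. It is positive if these tiles, with blanks elsewhere, form a valid tiling, and it is zero otherwise.

In particular, $EY_s=0$. Hence, $Y$ is white noise if and only if no finite tiling exists. White noise is exactly the case of one class, which gives the first consequence. The marginals of these models can be computed exactly, so a computable window bound would also decide the tiling problem. ∎

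## V. Conclusion

Within the class of priors satisfying (A1) and (A2), spatial dependence separates the signal from conditionally independent noise, whatever the class distributions. For the Potts color model with positive interaction, the number of classes is determined by the observed law unless all classes have the same distribution. For general positive priors, even the distinction between one class and several is undecidable.

Two questions are left open. The counterexample of Section II-C has infinitely many labels, and we do not know whether symmetry is needed for finite label sets in dimension two or more. Also, Theorem 3 gives no rate for the accuracy of the parameters.

## Appendix I

We prove Theorem 1. We begin with two definitions and three propositions.

Fix a countable algebra $\mathscr B$ generating the $\sigma$-field of $\mathbb Y$. A *test* is a finite family $a=(B_\xi)_{\xi\in I}$, with $I\subset\mathbb Z^{d-1}$ and $B_\xi\in\mathscr B$. Its value on layer $t$ is

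$$a^t=\prod_{\xi\in I}C_{(\xi,t)}(B_\xi)\in[0,1].$$

The empty test has value 1. A *word* is a finite sequence $w=(a_1,\dots,a_k)$ of tests, and we put $w^{t,\pm}=\prod_{j=1}^k a_j^{t\pm j}$. There are countably many words. The expectation of a product of tests on distinct layers is the probability of an event concerning $Y$.

For $\mu\in\mathcal G(M)$, let

$$\mathcal S_t=\bigcap_{\Lambda\text{ finite},\ \Lambda\cap L_t=\emptyset}\sigma(X_{\Lambda^c}),\qquad P_t=E_\mu[\,\cdot\mid\mathcal S_t],\qquad u_t^\pm(w)=P_t\,w^{t,\pm}.$$

The $\sigma$-field $\mathcal S_t$ contains the labels of layer $t$, together with information at infinity. We call $\mu$ *balanced* if $u_t^+(w)=u_t^-(w)$ for all $t$ and $w$.

*Proposition 1:* For any two models, $\mathcal N(M)$ and $\mathcal N(M')$ are equal or disjoint. The same holds for $\mathcal C(M)$ and $\mathcal C(M')$.

*Proposition 2:* Under (A1), one can choose $\nu_*\in\mathcal N(M)$, in terms of the set $\mathcal N(M)$ alone, so that every $\mu\in\mathcal G(M)$ with observed law $\nu_*$ is balanced.

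*Proposition 3:* Assume (A1) and (A2), and let $\mu$ be balanced. Then the law of $C$ is determined by the law of $Y$ through formulas that do not depend on the model.

*Proof (Theorem 1):* By Proposition 1, $\mathcal N(M)=\mathcal N(M')$. By Proposition 2, the two models have balanced Gibbs measures with the same observed law. By Proposition 3, these measures give the same law of $C$. A second use of Proposition 1 gives $\mathcal C(M)=\mathcal C(M')$. ∎

### A. Comparison of Phases

This subsection uses neither (A1) nor (A2), and it applies equally to $\Gamma=\mathbb Z^d$.

Recall that $\mathcal G(M)$ is nonempty, convex and compact for the topology defined by bounded measurable local functions [21, Chs. 4 and 5]. The same is therefore true of $\mathcal N(M)$.

For a cube $V$, put $H_V=\sum_{A\subset V}U_A$, $\lambda^V=\bigotimes_{s\in V}\lambda_s$ and $Z_V=\int e^{-H_V}d\lambda^V$. Uniformly in the boundary condition, the conditional density of $X_V$ with respect to $\lambda^V$ is

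$$Z_V^{-1}\exp\{-H_V+O(|\partial V|)\}. \tag{5}$$

The same estimate holds for the marginal density under any Gibbs measure.

For a bounded local function $\psi$ of $Y$, let $S_V\psi$ be the average of its $\Gamma$-translates supported in $V$. Put $m(\psi)=\max_{\nu\in\mathcal N(M)}E_\nu\psi$.

*Lemma 1:* For every $\eta>0$, there is $c>0$ such that, for all large cubes $V$,

$$P\big(S_V\psi>m(\psi)+3\eta\big)\le e^{-c|V|}.$$

Here $X$ may follow any Gibbs measure, or the Gibbs distribution on $V$ with free boundary.

*Proof:* For every sufficiently large cube $W$ and every boundary condition $\omega$,

$$E[S_W\psi\mid X_{W^c}=\omega]<m(\psi)+\eta. \tag{6}$$

Otherwise, take growing cubes and boundary conditions that violate (6), and average each finite-volume distribution over the $\Gamma$-shifts in its cube. On any fixed window, all but a vanishing fraction of the terms have uniformly bounded densities and satisfy the Gibbs equations. Weak compactness of these densities gives a cluster point in $\mathcal G(M)$. It has $E\psi\ge m(\psi)+\eta$, a contradiction.

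Pack $V$ with $\Gamma$-translates $W_i$ of $W$, separated from one another and from $V^c$ by corridors of fixed width exceeding the interaction range. Take $W$ large, and then $V$ large, so that $S_V\psi$ is within $\eta$ of the average of the $S_{W_i}\psi$. Given the labels outside $\bigcup_iW_i$, these variables are independent and bounded, and their means satisfy (6). Hoeffding's inequality completes the proof. ∎

Write $\mathrm{KL}$ for relative entropy.

*Lemma 2:* Let $\nu\in\mathcal N(M)$, and let $\nu'$ be stationary. If $\mathrm{KL}(\nu'_V\|\nu_V)=o(|V|)$ along a sequence of growing cubes, then $\nu'\in\mathcal N(M)$.

*Proof:* Otherwise, separation from the compact convex set $\mathcal N(M)$ gives $\psi$ and $\eta>0$ with $E_{\nu'}\psi\ge m(\psi)+4\eta$. Since $\psi$ is bounded, the event of Lemma 1 has $\nu'$-probability at least a constant $c'>0$. Hence, $\mathrm{KL}(\nu'_V\|\nu_V)\ge cc'|V|-\log2$, a contradiction. ∎

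*Proof (Proposition 1):* Let $\nu$ belong to both sets, and let $\nu'\in\mathcal N(M')$. Applying (5) to $M'$ gives $\mathrm{KL}(\nu'_V\|\nu_V)=O(|\partial V|)$. Lemma 2 shows that $\nu'\in\mathcal N(M)$. The other inclusion is symmetric. For the second assertion, take $C_s$ itself as the observation. ∎

### B. Folding

Assume (A1), and fix $\mu\in\mathcal G(M)$.

*Lemma 3:* Let $g$ and $h$ be bounded local functions of the layers $\ge t$ and $\le t$, respectively. Then

$$P_t(gh)=P_tg\,P_th,\qquad P_{t-1}g=P_{t-1}P_tg,\qquad P_{t+1}h=P_{t+1}P_th.$$

*Proof:* Let $\Lambda^+$ and $\Lambda^-$ be the parts of a large cube strictly above and strictly below $L_t$, and let $\Lambda$ be their union. No potential meets both parts. Given $X_{\Lambda^c}$, they are therefore independent, and

$$E[g\mid X_{\Lambda^c}]=E[g\mid X_{(\Lambda^+)^c}].$$

Since $\mathcal S_{t-1}\subset\sigma(X_{(\Lambda^+)^c})$, applying $P_{t-1}$ to this function gives $P_{t-1}g$. Now let the cube increase to $\mathbb Z^d$, and use reverse martingale convergence. This proves the first two identities. The third is proved in the same way. ∎

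Write $aw$ for the word $w$ preceded by the test $a$. Lemma 3 gives

$$u_t^\pm(aw)=P_t\big(a^{t\pm1}u_{t\pm1}^\pm(w)\big),\qquad E\big[w^{t,+}w^{t,-}\big]=\langle u_t^+(w),u_t^-(w)\rangle. \tag{7}$$

Since $L^2(\mu)$ is separable, $\mathcal S_t$ is generated, up to null sets, by a real random variable $\Xi_t$. The labels of $L_t$ are a function of $\Xi_t$.

For $t\in\{0,1\}$, form a two-sided Markov chain $(\tilde\Xi_j)$ as follows. The pair $(\tilde\Xi_j,\tilde\Xi_{j+1})$ has the law of $(\Xi_t,\Xi_{t+1})$ if $j\equiv t\pmod2$, and the law of $(\Xi_{t+1},\Xi_t)$ otherwise. Reading layer $j$ from $\tilde\Xi_j$ defines a field, whose law $\mu^{(t)}$ we call a *fold* of $\mu$.

The chain is invariant under shifts by 2 and under reflection about any $j$. The fold is also invariant under the horizontal shifts in $\Gamma$. Indeed, expectations of products of layer functions are computed by alternating multiplications with $P_t$ and $P_{t+1}$, and these projections commute with those shifts.

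*Lemma 4:* Both folds belong to $\mathcal G(M)$.

*Proof:* Let $V=I\times\{1,\dots,2k\}$ be a cube. For a $\sigma$-field $\mathcal A$, let $D(X_\Lambda\mid\mathcal A)$ be the expected relative entropy, with respect to $\lambda^\Lambda$, of the conditional law of $X_\Lambda$. It obeys the chain rule and increases with $\mathcal A$. Under $\mu$, put

$$\delta_j^\pm=D\big(X_{I\times\{j\}}\mid\mathcal S_{j\pm1}\big),\qquad \Delta=D(X_V\mid X_{V^c}).$$

The numbers $\delta_j^\pm$ have period 2 in $j$.

Expand $\Delta$ by the chain rule, starting from the bottom layer. The $j$th term is conditioned on all labels outside $I\times\{j,\dots,2k\}$, and this $\sigma$-field contains $\mathcal S_{j-1}$. The same argument applies from the top. Thus,

$$k(\delta_0^-+\delta_1^-)\le\Delta,\qquad k(\delta_0^++\delta_1^+)\le\Delta. \tag{8}$$

For a fold, apply the chain rule from the bottom, and enlarge the conditioning in the $j$th term to $(\tilde\Xi_i)_{i<j}$. The Markov property gives

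$$\mathrm{KL}(\mu_V^{(0)}\|\lambda^V)\le k(\delta_1^-+\delta_0^+),\qquad
\mathrm{KL}(\mu_V^{(1)}\|\lambda^V)\le k(\delta_0^-+\delta_1^+). \tag{9}$$

Each fold has the same single-layer marginals as $\mu$. Every pair of consecutive layers of $\mu^{(t)}$ is distributed as the layers $t,t+1$ of $\mu$, or as their mirror image. By (A1),

$$E_{\mu^{(0)}}H_V+E_{\mu^{(1)}}H_V=2E_\mu H_V+O(|\partial V|). \tag{10}$$

Finally, (5) gives

$$\Delta=-E_\mu H_V-\log Z_V+O(|\partial V|),$$

$$\mathrm{KL}(\mu_V^{(t)}\|\mu_V)=\mathrm{KL}(\mu_V^{(t)}\|\lambda^V)+E_{\mu^{(t)}}H_V+\log Z_V+O(|\partial V|).$$

Together with (8)–(10), these yield

$$\mathrm{KL}(\mu_V^{(0)}\|\mu_V)+\mathrm{KL}(\mu_V^{(1)}\|\mu_V)\le O(|\partial V|).$$

Both terms are nonnegative. Apply Lemma 2, with $X$ itself as the observation. ∎

*Proof (Proposition 2):* Fix positive summable weights $c_w$ on the words. For $k\ge1$, define

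$$\Psi_k(\nu)=\sum_{|w|=k}c_w\sum_{t=0}^1E\big[w^{t,+}w^{t,-}\big].$$

The tests in each product lie on distinct layers. So $\Psi_k$ is a continuous function of the observed law $\nu$, and it does not depend on the model.

Let $\mathcal N_0=\mathcal N(M)$, and let $\mathcal N_k$ be the set of maximizers of $\Psi_k$ on $\mathcal N_{k-1}$. These sets are nonempty, compact and nested. Choose $\nu_*$ in their intersection, and let $\mu\in\mathcal G(M)$ have observed law $\nu_*$. By Lemma 4, the observed laws $\nu^{(0)},\nu^{(1)}$ of its folds lie in $\mathcal N_0$.

Fix $t\in\{0,1\}$. Starting from the value 1 for the empty word, define

$$z_t(aw)=P_t\big(a^{t+1}z_{t+1}(w)\big),\qquad z_{t+1}(aw)=P_{t+1}\big(a^tz_t(w)\big).$$

The Markov property and the reflection symmetry of the folded chain give

$$\Psi_j(\nu^{(t)})=\sum_{|w|=j}c_w\big(\|z_t(w)\|^2+\|z_{t+1}(w)\|^2\big). \tag{11}$$

We now prove $u^+=u^-$ by induction on the length of the word. It is trivial for the empty word. Suppose that it holds on all layers for lengths less than $k$. Comparing the recursion for $z$ with (7), we obtain

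$$z_t(w)=u_t^+(w),\qquad z_{t+1}(w)=u_{t+1}^-(w)\qquad(|w|\le k).$$

For $j<k$, (7) and (11) then give $\Psi_j(\nu^{(t)})=\Psi_j(\nu_*)$. So both $\nu^{(0)}$ and $\nu^{(1)}$ lie in $\mathcal N_{k-1}$, where $\nu_*$ maximizes $\Psi_k$. Since $\|u_2^-(w)\|=\|u_0^-(w)\|$, we conclude that

$$0\ge\Psi_k(\nu^{(0)})+\Psi_k(\nu^{(1)})-2\Psi_k(\nu_*)=\sum_{|w|=k}c_w\sum_{t=0}^1\|u_t^+(w)-u_t^-(w)\|^2.$$

This proves the assertion for length $k$ on layers 0 and 1, and hence on all layers by stationarity. ∎

### C. Extrapolation

*Lemma 5:* Assume (A1) and (A2). If $g$ is a bounded local function of the layers $\ge t$, then $P_tg$ lies in the closure of $P_tL^2(\mathcal S_{t+1})$. The mirror statement also holds.

*Proof:* Suppose that $g$ depends on a site $s\in L_t$, and put $z=s+e$. Let $o$ denote the labels, other than $x_s$ and $x_z$, on which $g$ depends or which interact with $z$. By (A2), the conditional density of $X_z$ given all other labels has the form

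$$Q_s(x_s,x_z)\,W(x_z,o)/Z(x_s,o),$$

where $W$ and $Z$ are bounded above and away from zero. Let $\bar g(x_s,o)$ be the conditional expectation of $g$ given all labels except $X_z$.

The operator $Q_s\otimes\mathrm{Id}$ has dense range. So there is a bounded function $h(x_z,o)$ for which $(Q_s\otimes\mathrm{Id})h$ is arbitrarily close to $Z\bar g$, in $L^2$ of the product reference measure. Put $g'=h/W$. Given all labels except $X_z$, its conditional expectation is $(Q_s\otimes\mathrm{Id})h/Z$.

Finite marginals of $\mu$ have bounded densities, and $z\notin L_t$. Therefore, $P_tg'$ is arbitrarily close to $P_tg$ in $L^2(\mu)$.

The function $g'$ is again a bounded local function of the layers $\ge t$. It does not depend on $x_s$, and every new site of $L_t$ on which it depends has a higher level than $s$. There are finitely many levels. Treating the sites by increasing level, we obtain in finitely many steps a function $g''$ of the layers $\ge t+1$ with $P_tg''$ arbitrarily close to $P_tg$. By Lemma 3, $P_tg''=P_tP_{t+1}g''$.

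By (A1), the mirror image of (A2) holds, and it gives the mirror statement. ∎

*Proof (Proposition 3):* On $L^2(\mathcal S_0)\oplus L^2(\mathcal S_1)$, define the contractions

$$T(g_0,g_1)=(P_0g_1,\ P_1g_0),\qquad T_+(g_0,g_1)=(P_0g_1,\ P_1\tau g_0),$$

where $\tau$ moves a function up by two layers. The operator $T$ is self-adjoint. Let a test $a$ act by multiplication by $(a^0,a^1)$.

Since $\mu$ is balanced, we may write $u(w)=(u_0^\pm(w),u_1^\pm(w))$. By (7),

$$u(aw)=T\,a\,u(w)=T_+\,a\,u(w). \tag{12}$$

Let $\mathcal H$ be the closed span of the vectors $u(w)$. It contains $(1,1)$. Taking the empty test in (12) shows that $T=T_+$ on $\mathcal H$, and that $T\mathcal H\subset\mathcal H$.

For any test $a$, we have

$$a\,u(w)=\big(P_0(a^0w^{0,+}),\ P_1(a^1w^{1,-})\big).$$

By Lemma 5, this vector lies in the closure of the range of $T$, which is $(\ker T)^\perp$. Put $p_m(x)=1-(1-x^2)^m$. By the spectral theorem, the contractions $p_m(T)$ converge strongly to the identity on $(\ker T)^\perp$. Since $p_m$ has no constant term, (12) shows that $p_m(T)\,a\,u(w)\in\mathcal H$. Consequently,

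$$a\mathcal H\subset\mathcal H\ \text{ for every test }a,\qquad p_m(T)\to\mathrm{Id}\ \text{ strongly on }\mathcal H. \tag{13}$$

Now consider any monomial in the variables $C_s(B)$, $B\in\mathscr B$, with repeated sites allowed. After a shift in $\Gamma$, it has the form $\prod_{t=0}^k\pi_t^t$, where each $\pi_t$ is a finite product of tests, evaluated on layer $t$. By Lemma 3, its expectation is

$$\big\langle(1,0),\ \pi_0T_+\pi_1T_+\cdots T_+\pi_k(1,1)\big\rangle.$$

All intermediate vectors lie in $\mathcal H$. We may therefore replace every $T_+$ by $T$. By (13), we may also insert $p_m(T)$ between any two consecutive tests within a product $\pi_t$, and then let $m\to\infty$.

For fixed $m$, expand the polynomials and use (12). The result is a finite linear combination of numbers

$$\langle(1,0),a\,u(w)\rangle=E[a^0w^{0,+}],$$

each of which is the probability of an event concerning $Y$. Neither the events nor the coefficients depend on the model.

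Thus, all joint moments of the variables $C_s(B)$ are determined by the observed law. These variables are bounded and generate the $\sigma$-field of $C$. Hence, the law of $C$ is determined. ∎

## Appendix II

We prove Theorem 2. Put $v=e^\beta-1>-1$. Up to a constant, the edge matrix is $J+v\,\mathrm{Id}$, where $J$ is the $K\times K$ matrix of ones.

### A. Reduction to the Noise-Free Image

If $\beta'=0$, replace $\theta'$ by the one-class model with the same observed law, and give it any positive interaction. The argument below will show that this case is impossible.

In setting a), the edge matrix is symmetric, with eigenvalues among $v$ and $K+v$. It is invertible, so (A1) and (A2) hold.

In setting b), place the pixel $(i,j)$ at $(\xi,t)=(i-j,i+j)$. The pixels occupy the sites with $\xi+t$ even, and the edges have displacements $(\pm1,1)$, $(2,0)$ and $(0,2)$. Only the last kind skips a layer.

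Let $c>0$ solve $Kc^2+2c\sqrt v=1$. The matrix $Q=cJ+\sqrt v\,\mathrm{Id}$ is symmetric, positive and invertible, and $Q^2=J+v\,\mathrm{Id}$. Put an auxiliary label at the midpoint of every edge of displacement $(0,2)$, and replace this edge by two edges with matrix $Q$. The midpoints fill the remaining sites. Let them all emit one fixed point of $\mathbb Y$.

A translation-invariant Potts Gibbs measure extends to a stationary Gibbs measure of the new model, by drawing the midpoints independently given the pixels. Conversely, summing out the midpoints gives a Potts Gibbs measure.

The new model satisfies (A1). It satisfies (A2) with level 0 for midpoints and level 1 for pixels. Indeed, if $s$ is a midpoint, the other neighbors of $s+e$ in the layer of $s$ are pixels. If $s$ is a pixel, there are no such neighbors.

In both settings, Theorem 1 now gives Gibbs measures for $\theta$ and $\theta'$ with the same law of $C$. In particular, the two models have the same set of distinct class distributions, which we call *colors*. There are at least two colors, which excludes the one-class competitor. It remains to recover $v$, and the number of classes of each color, from the law of $C$.

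Fix two colors $\mathsf a$ and $\mathsf b$, carried by $r$ and $r'$ classes, and put $\rho=v/(r+v)$. An edge between different colors has weight 1. Hence, given the labels outside a box, the weight of a color pattern in the box is a product of Potts partition functions over its monochromatic components. Only the components adjacent to the boundary feel the outside labels.

### B. Nearest Neighbors

Color a large box as a chessboard, with color $\mathsf b$ at the origin. Recolor with $\mathsf a$ a set $A$ of $\mathsf b$-sites far from the boundary. Let $R(A)$ be the ratio of the probability of the new pattern to that of the chessboard. The corresponding conditional ratio is the same for all boundary conditions.

For $r$ labels, a tree with $k$ vertices and $m$ edges has partition function $r^k(1+v/r)^m$. For a connected graph with exactly one cycle, of length $j$, this expression is multiplied by $1+(r-1)\rho^j$. This follows by removing leaves and taking the trace of the $j$th power of the edge matrix.

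Let $e_1,e_2$ be two coordinate vectors. The sets

$$A_1=\{0\},\qquad A_2=\{0,e_1+e_2\},\qquad A_4=\{0,2e_1,2e_2,2e_1+2e_2\}$$

create, respectively, a star, a component with one 4-cycle, and a component with one 8-cycle. Therefore,

$$R(A_1)=\frac r{r'}\Big(1+\frac vr\Big)^{2d},\qquad
\frac{R(A_2)}{R(A_1)^2}=1+(r-1)\rho^4,\qquad
\frac{R(A_4)}{R(A_1)^4}=1+(r-1)\rho^8.$$

Since $\rho\ne0$, the last two quantities determine $r$. This applies to every color. The first quantity then determines $v$, because $1+v/r>0$.

### C. 8-Neighbors

Here $v>0$. Color the rows of a large centered box alternately, with row 0 of color $\mathsf b$. Recolor with $\mathsf a$ a fixed finite set $A$ of sites in row 0. Let $R(A)$ be the limit, as the box grows, of the ratio of the two pattern probabilities.

Only rows $-1$, $0$ and $1$ enter this ratio. In the original pattern they are paths that feel the boundary only at their ends. Since $0<\rho<1$, and similarly for $\mathsf b$, the conditional ratio converges uniformly in the boundary condition.

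In the limit, rows $\pm1$ carry independent stationary chains $U,U'$ on $r$ labels, with transition matrix $\rho\,\mathrm{Id}+(1-\rho)J/r$. Removing an isolated interior site from row 0 contributes the factor $r'/(r'+v)^2$. Adding this site, at position $j$, to the color $\mathsf a$ contributes

$$g_j=\sum_{z=1}^r\ \prod_{i=j-1}^{j+1}\big(1+v1\{U_i=z\}\big)\big(1+v1\{U'_i=z\}\big).$$

Thus,

$$R(\{0\})=\frac{r\,r'\,\kappa^2}{(r'+v)^2},\qquad \kappa=E\prod_{i=-1}^1\big(1+v1\{U_i=z\}\big). \tag{14}$$

Suppose that $r>1$. Given $U_1$, the product defining $\kappa$ has expectation $c_0+c_11\{U_1=z\}$, with $c_1>0$. To see the sign, expand the product. Each term is at least as likely to be nonzero given $U_1=z$ as given another value, and strictly so for the term $v1\{U_1=z\}$. Summing over $z$, we obtain

$$\frac{E[g_0\mid U_1,U_1']}{Eg_0}=1+\gamma\big(r1\{U_1=U'_1\}-1\big)\qquad\text{with }\gamma>0.$$

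The function $r1\{u=u'\}-1$ has mean 0 and variance $r-1$. It is an eigenfunction of the chain $(U,U')$, with eigenvalue $\rho^2$. By reversibility, for $j\ge3$,

$$\frac{R(\{0,j\})}{R(\{0\})^2}=1+\gamma^2(r-1)\rho^{2(j-2)}. \tag{15}$$

If $r=1$, the left side equals 1. So the cases $j=3$ and $j=4$ tell us whether $r=1$. If $r>1$, they also give $\rho$, and hence $\alpha=v/r$. The same holds for every color.

To find $v$, expand $\kappa$ as

$$\kappa=1+3\alpha+\alpha(2q_1+q_2)+\alpha q_1^2,\qquad q_i=v\rho^i+\alpha(1-\rho^i).$$

For a color with $r>1$, the numbers $\alpha$ and $\rho$ are known, and $\kappa/(1+\alpha)$ is then a known, positive, strictly increasing function of $v$. For a color with $r=1$, it equals $(1+v)^2$, which has the same properties.

By (14), the product of $R(\{0\})$ and its counterpart with the two colors exchanged is

$$\Big(\frac{\kappa_{\mathsf a}}{1+\alpha_{\mathsf a}}\Big)^2\Big(\frac{\kappa_{\mathsf b}}{1+\alpha_{\mathsf b}}\Big)^2.$$

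This determines $v$. Every multiplicity is then known, being either 1 or $v/\alpha$. ∎

## Appendix III

We prove Theorem 3 by a testing argument of the kind introduced in [22].

There are $\exp(b^{O(1)})=n^{o(1)}$ candidates. The likelihood of a block, including its normalizing constant, is computed by summing over at most $b^{b^2}=n^{o(1)}$ labelings. This gives the operation count.

Let $\ell(\theta')$ be the exact log-likelihood of the quantized image. Deleting the $O(n/b)$ edges between blocks changes the logarithm of every prior probability by $O(n/b)$. Hence, $|\ell_b-\ell|=O(n/b)$, uniformly over the candidates and the data.

Let $p_i$ be the cell probabilities of a true class. The positive integers $\lfloor(b^{p+1}-b^p)p_i\rfloor+1$ have sum at most $b^{p+1}$. Increase one of them until the sum is $b^{p+1}$, and divide by that sum. This gives a candidate distribution whose masses are at least $(1-1/b)p_i$.

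Rounding $\beta$ down to a multiple of $1/b$ changes the log-likelihood by $O(n/b)$. So some $K$-class candidate has log-likelihood at least $\ell(\theta)-O(n/b)$. By (4),

$$\ell(\hat\theta)\ge\ell(\theta)+(\hat K-K)\,n/\sqrt b-O(n/b). \tag{16}$$

If $\hat K>K$, some candidate has likelihood ratio at least $\exp(n/(2\sqrt b))$, for large $N$. A likelihood ratio has expectation at most 1. By Markov's inequality and a union bound,

$$P_\theta(\hat K>K)\le n^{o(1)}\exp\big(-n/(2\sqrt b)\big). \tag{17}$$

We may take $\mathcal U$ open. The parameters outside $\mathcal U$ with at most $K$ classes and $\beta'\in[0,\beta_+]$ form a compact set $\Theta$.

Let $\theta'\in\Theta$. By Theorem 2, the sets of translation-invariant observed laws of $\theta$ and $\theta'$ are disjoint. They are convex and weakly compact, so a continuous local function $\psi$ separates them strictly. Lemma 1, applied to $\psi$ and to $-\psi$, gives a test based on $S_V\psi$ whose two error probabilities are exponentially small in $n$.

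These bounds are uniform on neighborhoods of $\theta$ and $\theta'$. Indeed, they use only (6) for one fixed cube. That condition consists of finitely many strict inequalities whose left sides are continuous in the parameter. Moreover, the quantized image follows a hidden Potts model whose parameter tends to $\theta$ as $b\to\infty$.

Cover $\Theta$ by finitely many such neighborhoods. We obtain $c>0$ such that, for large $N$, each candidate $\theta'\in\Theta$ has an event $A$, concerning the quantized image, with

$$P_\theta(A^c)\le e^{-cn},\qquad P_{\theta'}(A)\le e^{-cn}.$$

It follows that

$$P_\theta\big(\ell(\theta')\ge\ell(\theta)-cn/2\big)\le P_\theta(A^c)+e^{cn/2}P_{\theta'}(A)\le2e^{-cn/2}.$$

By (16), $\ell(\hat\theta)\ge\ell(\theta)-o(n)$. A union bound therefore gives $P_\theta(\hat\theta\in\Theta)\le n^{o(1)}e^{-cn/2}$. Together with (17), this proves the theorem. ∎
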